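# How Often Must Rectified Flow Be Corrected? Stage Complexity for Lipschitz and Monotone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) obtain a polynomial guarantee for rectified flow (RF) by interrupting its deterministic sampler with a stochastic corrector. For data of diameter $R$ and early stopping parameter $\delta$, they use about $R^2/\delta^3$ corrector stages. We ask how many stages are needed. Let the learned vector field have polynomially small $L^2$ error $\varepsilon$, and put $\Lambda=\log(1/\varepsilon)$. If the field is only known to be $L$-Lipschitz, the answer in high dimension is $\Theta(L/\Lambda)$, so their count is optimal up to a logarithm. If instead the learned denoiser is monotone, as the exact one always is, the Lipschitz constant plays no role. The relevant quantity is then $\mathcal I\asymp d\log(1+R^2/(d\delta^2))$. The answer is $\Theta(\mathcal I/\Lambda^2)$ for log-concave data, and the same up to a logarithmic factor for all bounded data. In particular, $d$ stages always suffice. The lower bounds hold for gradient fields and for correctors with unlimited computation.

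## 1 Introduction

Rectified flow (Liu et al., 2022) joins a Gaussian $Z\sim\mathcal N(0,I_d)$ to an independent data point $X_1\sim q^*$ by the segment $X_t=(1-t)Z+tX_1$. The law $q_t$ of $X_t$ is transported by the ODE with vector field

$$v^*(t,x)=\mathbb E[X_1-Z\mid X_t=x].$$

A sampler replaces $v^*$ by a learned field $\hat v$, takes Euler steps, and stops at time $1-\delta$.

Training controls the error of $\hat v$ under $q_t$, but the sampler evaluates $\hat v$ at its own iterates. Bridging this gap by Grönwall's inequality costs a factor $e^L$, where $L$ is the Lipschitz constant of $\hat v$. Yang et al. (2025) avoid this factor for bounded data. They take $L=R^2/\delta^3$, cut the run into stages of length $1/L$, and apply a Langevin corrector after each stage. For data with bounded coordinates, where $R\asymp\sqrt d$, their sampler is therefore randomized again about $d/\delta^3$ times. This leads to our question:

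*How many corrector stages does a deterministic RF sampler need, and which property of the learned field determines this number?*

### 1.1 Our Contribution

Write $\varepsilon$ for the $L^2$ error of $\hat v$, and set

$$\Lambda=\log\frac1\varepsilon,\qquad \mathcal I=d\log\Big(1+\frac{(1-\delta)^2R^2}{d\,\delta^2}\Big).$$

The quantity $\mathcal I$ is twice the capacity of the Gaussian channel $X_1\mapsto X_{1-\delta}$ at power $R^2$. It is at most $R^2/\delta^2$, and it grows only logarithmically as $\delta\to0$.

**A Matching Lower Bound for Lipschitz Models.** With fewer than $cL/\Lambda$ stages, an accurate $L$-Lipschitz gradient field can leave almost half of the samples at distance at least $R/2$ from the data. This happens even when the target is a single point. Under the assumptions of Yang et al., a better corrector or a better analysis can thus save at most a logarithmic factor.

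**Far Fewer Stages for Monotone Models.** The exact field satisfies

$$-\frac{1}{1-t}I_d\preceq\nabla v^*\preceq\frac{R^2}{(1-t)^3}I_d .$$

Grönwall's argument imposes the large upper bound on $\hat v$. We impose only the lower bound, which says that the denoiser $x+(1-t)\hat v(t,x)$ is monotone. Then $O(\mathcal I/\Lambda)$ stages give polynomially small error for every bounded target, and $O(\mathcal I/\Lambda^2)$ stages do so for log-concave targets.

**Sharpness of the Squared Logarithm.** A construction from random codes shows that monotone models need $\Omega(\mathcal I/\Lambda^2)$ stages, already for a truncated Gaussian target. For log-concave data, the sampler with no corrector therefore becomes reliable at accuracy $\varepsilon=\exp(-\Theta(\sqrt{\mathcal I}))$.

| Learned model | Data | Corrector stages | Reference |
|---|---|---|---|
| $L$-Lipschitz, $L=R^2/\delta^3$ | Bounded | $O(L)$ | Yang et al. (2025) |
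| $L$-Lipschitz | Bounded | $\Theta(L/\Lambda)$ | Theorems 1 and 3 |
| Monotone | Bounded, log-concave | $\Theta(\mathcal I/\Lambda^2)$ | Theorems 2 and 4 |
| Monotone | Bounded | $\Omega(\mathcal I/\Lambda^2)$ and $O((1+\mathcal I/d)\,\mathcal I/\Lambda^2)$ | Theorems 2 and 4 |

*Table 1: Number of stages for small constant total variation error. The bounds in the last row match when $R/\delta=O(\sqrt d)$. Corollary 5 gives the precise statements.*

## 2 Related Work

**Samplers with Injected Noise.** Predictor-corrector sampling is due to Song et al. (2021). Chen et al. (2023) introduced the analysis with stages of length $1/L$, which Yang et al. (2025) adapted to RF. These two papers are the closest to ours, and we reuse their conversion of Wasserstein error into total variation error. Restart sampling (Xu et al., 2023) alternates long ODE runs with occasional noise. Jain and Zhang (2025) add noise after every evaluation and need no regularity of the model. Two recent preprints (arXiv:2612.27482 and 2612.31494) design other randomized samplers to reduce the number of score queries. We keep the plain Euler predictor and ask how long it can run without noise. We know of no earlier lower bound on the number of stages.

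**Deterministic Samplers.** Wasserstein bounds that are exponential in a Lipschitz constant appear in Benton et al. (2024a) and Gao et al. (2024). Polynomial bounds are known when the learned Jacobian is accurate (Li et al., 2024), or when the model has bounded second derivatives (Huang et al., 2025). Li et al. also observe that a small score error can round samples to a lattice and ruin total variation accuracy. That damage is microscopic, and it is the first step of our constructions. Zhou (2026) shows that small errors under the reference marginals do not guarantee Wasserstein convergence, and Cont (2026) discusses related stability problems. Our examples displace a constant fraction of the mass, survive all later correctors, and work within the shortest possible time up to constants.

**Monotone Maps and Flow Stability.** Local supremum bounds for monotone maps in terms of their integrals are classical (Alberti and Ambrosio, 1999). Lemma 1 is a Gaussian version suited to high dimension. Its use along trajectories follows the maximal-function approach of Crippa and De Lellis (2008), for which Ambrosio et al. (2018) give Gaussian tools. Our Poisson codebooks are borrowed from random coding (Poltyrev, 1994).

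## 3 Preliminaries

We work in the coordinates $r=t/(1-t)$ and $z=x/(1-t)$. There $q_t$ becomes the law $p_r$ of $rX_1+Z$, and the exact flow becomes

$$\frac{\mathrm dz}{\mathrm dr}=m(r,z):=\mathbb E[X_1\mid rX_1+Z=z].$$

The learned denoiser is $\hat m(r,z)=x+(1-t)\hat v(t,x)$, so $\hat m-m=(1-t)(\hat v-v^*)$.

Fix the grid $t_n=nh$ with $t_N=1-\delta$, and let $r_n=t_n/(1-t_n)$. The Euler step $x\mapsto x+h\hat v(t_n,x)$ is exactly

$$\hat z_{n+1}=\hat z_n+\Delta_n\hat m(r_n,\hat z_n),\qquad \Delta_n=r_{n+1}-r_n\le h/\delta^2. \tag{1}$$

### 3.1 Predictor-Corrector Schemes

A *$K$-stage scheme* fixes indices $0=n_0<\dots<n_K=N$ in advance and starts from $\mathcal N(0,I_d)$. Stage $k$ runs (1) from $n_{k-1}$ to $n_k$ and then applies a corrector.

A *corrector* is any Markov kernel determined by the function $\hat v(t_{n_k},\cdot)$ and the numerical parameters. This includes overdamped and underdamped Langevin dynamics with the learned score, run for any length of time.

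A scheme is *consistent* for $q^*$ if, when $\hat v=v^*$, the state at the start of every stage is within total variation distance $0.01$ of the exact marginal. The *stage complexity* $K^*$ of a class of pairs $(q^*,\hat v)$ is the least $K$ for which a single scheme has total variation error at most $0.01$ after every stage, for every pair in the class.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants. Let $P=2dR/\delta$. Throughout, $R\ge1$, $\delta\le1/4$, and

$$C_0\log P\le\Lambda\le d/C_0 \tag{2}$$

for a sufficiently large absolute constant $C_0$. So $\varepsilon$ is polynomially small, but not smaller than $e^{-d/C_0}$. We also put $\mathcal I(r)=d\log(1+r^2R^2/d)$, so that $\mathcal I=\mathcal I(r_N)$.

## 4 Guarantee for RF with Few Corrector Stages

### 4.1 Algorithm

We use the data assumption of Yang et al.

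**Assumption 1.** The support of $q^*$ and the origin lie in a common compact set of diameter at most $R$. In particular, $\|X_1\|\le R$.

Our corrector simply adds a little Gaussian noise. The stages are equally spaced according to a clock $\omega$, which is either the time $\omega_n=t_n$ or the information $\omega_n=\mathcal I(r_n)$.

> **Algorithm 1: RF with $K$ noise injections**
>
> 1. **Input:** $\hat v$, stepsize $h$, number of stages $K$, clock $\omega$.
> 2. Let $n_k$ be the first index $n$ with $\omega_n\ge k\omega_N/K$. Draw $\hat z\sim\mathcal N(0,I_d)$.
> 3. For $k=1,\dots,K$:
>    - **Predictor.** Run (1) from $n_{k-1}$ to $n_k$.
>    - **Corrector.** Replace $\hat z$ by $\hat z+\varepsilon^{1/6}\xi$, with a fresh $\xi\sim\mathcal N(0,I_d)$.
> 4. **Return** $\delta\hat z$. Denote its law by $\hat q$.

### 4.2 Theoretical Results

The following assumptions concern a Borel field $\hat v$ at the grid times. The first two are those of Yang et al., and the third is an alternative to the second.

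**Assumption 2.** $\mathbb E_{x\sim q_t}\|\hat v(t,x)-v^*(t,x)\|^2\le\varepsilon^2$.

**Assumption 3.** $\hat v(t,\cdot)$ is $L$-Lipschitz.

**Assumption 4.** The denoiser is monotone: $\langle\hat m(r,z)-\hat m(r,y),z-y\rangle\ge0$ for all $z,y$.

The exact denoiser of any bounded distribution satisfies Assumption 4. So does the gradient of an input convex network (Amos et al., 2017), although an unconstrained network need not. The assumption allows discontinuities and asks for no accuracy of the Jacobian.

The first theorem is a routine refinement of the known analysis. We record it because Theorem 3 matches it.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold with $0<L\le P^3$, and let $h\le\varepsilon$. With the time clock and $K=\lceil10L/\Lambda\rceil$, Algorithm 1 satisfies $\mathrm{TV}(\hat q,q_{1-\delta})\le\varepsilon^{1/4}$.*

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $h\le\varepsilon$. With the information clock and $C\mathcal I/\Lambda^2\le K\le P^3$, Algorithm 1 satisfies*

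$$\mathrm{TV}(\hat q,q_{1-\delta})\le\varepsilon^{1/4}+\frac{C\,\mathcal I\,(1+\mathcal I/d)}{K\Lambda^2}.$$

*The last term can be dropped if $q^*$ is log-concave, or if $K\ge C\mathcal I/\Lambda$.*

Both bounds also hold after every intermediate stage. Since $\mathcal I\le2d\log P\le 2d\Lambda/C_0$, taking $K=d$ gives error $\varepsilon^{1/4}$ for every bounded target and every monotone model. Taking $h\asymp\varepsilon=P^{-C_0}$ keeps the number of evaluations polynomial.

### 4.3 Technique Novelty

**Proof Sketch.** In each stage we start the predictor and the exact flow at the same point, and show that they stay within distance $\sqrt\varepsilon$. The corrector turns this into a total variation bound, and these bounds add over the stages. The difficulty is that the predictor may visit only points that are very unlikely under $p_r$, where Assumption 2 says nothing.

**Monotone Perturbation Lemma.** We therefore control a monotone map at *every* point of a ball, using only an average of its error.

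**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be Borel and monotone, and let $m:\mathbb R^d\to\mathbb R^d$ have a $B$-Lipschitz Jacobian. Fix $x\in\mathbb R^d$, $\rho>0$ and $\ell\ge1$. Put $H=\nabla m(x)$ and*

$$\mathcal E^2=\mathbb E\big\|(F-m)\big(x+\rho\,\xi/\sqrt\ell\big)\big\|^2,\qquad \xi\sim\mathcal N(0,I_d).$$

*Then*

$$\sup_{\|y-x\|\le\rho}\|F(y)-m(x)\|\le\rho\Big(2\|H\|+\frac{\operatorname{tr}H}{\ell}\Big)+4\sqrt d\,e^{2\ell}\mathcal E+Cd^{3/2}B\rho^2 .$$

**Why the Logarithm Is Squared.** The lemma replaces the Lipschitz constant of the model by $2\|H\|+\operatorname{tr}H/\ell$, which involves only the exact denoiser. Over one stage, $\operatorname{tr}H$ integrates to $O(\mathcal I/K)$. Apart from the term $\|H\|$, the error is thus amplified by

$$\exp\big(2\ell+O(\mathcal I/(K\ell))\big).$$

We can afford an amplification of $\varepsilon^{-c}$. Choosing $\ell\asymp\Lambda$ then permits $\mathcal I/K\asymp\Lambda^2$.

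## 5 Lower Bounds on the Number of Corrector Stages

We say that a scheme *fails* on $(q^*,\hat v)$ if its output has total variation distance at least $0.4$ from $q_{1-\delta}$, and lies at distance at least $R/2$ from the support of $q^*$ with probability at least $0.48$. Its $W_2$ error is then at least $R/3$.

**Theorem 3.** *Let $R^2\ge200\Lambda$ and $5/\delta\le L\le P^3$. Let $q^\pm$ be the point masses at $\pm\frac R2e_d$. Consider a scheme that is consistent for both and has*

$$K\le c\,\min\{L,1/h\}/\Lambda .$$

*It fails on one of these targets, for a gradient field $\hat v$ satisfying Assumptions 2 and 3.*

**Theorem 4.** *Let $h\le\delta^3/R^2$. There are two log-concave targets satisfying Assumption 1 with the following property. Every scheme that is consistent for both and has*

$$K\le c\,\mathcal I/\Lambda^2$$

*fails on one of them, for a field satisfying Assumptions 2 and 4. At each time, the denoiser of this field is a subgradient of a convex function.*

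Increasing $\varepsilon$ only weakens Assumption 2. So both theorems also apply to errors larger than (2) allows, with $\Lambda$ replaced by $C_0\log P$.

**The Cascade.** Both proofs start with a tiny error that compresses the samples into a set of very small probability. On that set the model can afford a larger error, which compresses the samples at a coarser scale. After $O(\Lambda)$ repetitions, the model can move the samples a macroscopic distance.

For a Lipschitz model, each repetition takes time $O(1/L)$. A monotone model can compress only as fast as the exact flow expands. However, the distance to a random codebook is so concentrated that shrinking it by a fraction of order $\Lambda/d$ already reaches an event of probability $\varepsilon^C$. Each repetition therefore uses only $O(\Lambda)$ units of the information clock.

**Corollary 5.** *Let $h\le\varepsilon$, and consider pairs satisfying Assumptions 1 and 2.*

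1. *Under Assumption 3, with $R$ and $L$ as in Theorem 3, $K^*\asymp\lceil L/\Lambda\rceil$.*
2. *Under Assumption 4, $c\lceil\mathcal I/\Lambda^2\rceil\le K^*\le C\lceil(1+\mathcal I/d)\mathcal I/\Lambda^2\rceil$. For log-concave targets, $K^*\asymp\lceil\mathcal I/\Lambda^2\rceil$.*
3. *Consider Euler sampling with no corrector, for log-concave targets under Assumption 4. If $\Lambda\ge C\sqrt{\mathcal I}$, it ends within $\sqrt\varepsilon$ of the exact flow with probability at least $1-\varepsilon^{1/4}$. If $\Lambda\le c\sqrt{\mathcal I}$, it fails on some pair.*

## 6 Conclusion

The number of corrector stages depends on which side of the Jacobian of the model is controlled. A Lipschitz bound alone forces a correction every $\Theta(\Lambda/L)$ units of time. Monotonicity lets the sampler run for $\Theta(\Lambda^2)$ units of information on log-concave data, and for at least order $\Lambda$ units on any bounded data.

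**Future Work and Limitation.** For general targets with $R/\delta\gg\sqrt d$, our bounds at constant error differ by the logarithmic factor $1+\mathcal I/d$, which we have not removed. We have not optimized $C_0$, and we claim no improvement in the total number of evaluations. The lower bounds concern a plain Euler predictor with corrector times fixed in advance. They do not cover predictors that smooth the learned field, or schemes that choose when to correct by monitoring the trajectory.

# Appendix

## A Notation

The symbol $\Pi$ denotes a deterministic quantity bounded by $P^C$, which may change from line to line. It occurs finitely many times, so by (2) we may assume $\Pi\le\varepsilon^{-0.01}$ at each occurrence. Note that $\Lambda\le d\le P$.

We have $\mathcal I'(r)=2rR^2/(1+r^2R^2/d)$ and $|\mathcal I''|\le2R^2$. Hence, for $a<b$,

$$\Big|\sum_{n=a}^{b-1}\Delta_n\mathcal I'(r_n)-\big(\mathcal I(r_b)-\mathcal I(r_a)\big)\Big|\le\frac{R^2h}{\delta^3},\qquad \Delta_n\max_{[0,r_N]}\mathcal I'\le\frac{2R^2h}{\delta^3}. \tag{3}$$

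We write $z(r)$ for the exact flow with $z(0)\sim\mathcal N(0,I_d)$, and $z_n=z(r_n)$. The posterior covariance of $X_1$ is $A(r,z)$.

## B Properties of the Exact Denoiser and the Monotone Perturbation Lemma

**Lemma 2.** *Under Assumption 1, the following hold for $0\le r\le r_N$.*

(a) *We have $\nabla m=rA\succeq0$ and $\operatorname{tr}A\le R^2$, and $\nabla m$ is $\Pi$-Lipschitz in $z$. Along the flow, $\|z(r)\|\le\|z(0)\|+R/\delta$, and the $r$-derivatives of $m(r,z(r))$ and $A(r,z(r))$ have norm at most $\Pi(1+\|z(0)\|)$.*

(b) *Outside a set of $p_r$-measure at most $\varepsilon$, $\operatorname{tr}\nabla m\le4\mathcal I'(r)$.*

(c) *With $s_0=d/R^2$,*
$$\int_0^{r_N}r(s_0+r^2)\,\mathbb E_{p_r}\operatorname{tr}A^2\,\mathrm dr\le\frac{d+\mathcal I}2.$$

(d) *Let $Q=3\sqrt d+R/\delta$, $0<s\le2\sqrt\varepsilon$ and $f\ge0$. For independent $z\sim p_r$ and $\xi\sim\mathcal N(0,I_d)$,*
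$$\mathbb E\big[\mathbf 1_{\|z\|\le Q}\,f(z+s\xi)\big]\le2\,\mathbb Ef(z).$$

*Proof.* (a) The posterior is proportional to $e^{r\langle z,x\rangle-r^2\|x\|^2/2}q^*(\mathrm dx)$. Differentiating a posterior moment in $z$ gives a covariance with $rX_1$. Differentiating along the flow gives a covariance with $\langle z+rm,X_1\rangle-r\|X_1\|^2$. The claims follow from $\|X_1\|,\|m\|\le R$ and $r\le1/\delta$.

(b) For $r>0$ we have $\operatorname{tr}A\le\mathbb E[\|Z\|^2\mid z]/r^2$. Since $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, the inequalities of Jensen and Markov give $\mathbb E[\|Z\|^2\mid z]\le6d$ except with probability $e^{-d}\le\varepsilon$. On this event, $r\operatorname{tr}A\le r\min\{R^2,6d/r^2\}\le4\mathcal I'(r)$. At $r=0$ both sides vanish.

(c) Let $M(r)=\mathbb E\operatorname{tr}A$. Comparison with estimators that are scalar multiples of $z$ gives $M(r)\le R^2/(1+r^2R^2/d)$, so $rM\le\mathcal I'/2$. We use the stochastic localization identity $M'(r)=-2r\,\mathbb E\operatorname{tr}A^2$ (see Benton et al., 2024b). Integrating by parts bounds the integral by $\frac12s_0M(0)+\int_0^{r_N} rM\,\mathrm dr\le(d+\mathcal I)/2$.

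(d) Since $\nabla\log p_r=rm-z$, for $\|z\|\le Q$ we have
$$p_r(z)\le p_r(z+w)\,e^{2Q\|w\|+\|w\|^2/2}.$$
Take $w=s\xi$ and integrate in $z$ first. The remaining factor $\mathbb Ee^{2Qs\|\xi\|+s^2\|\xi\|^2/2}$ is at most $2$ by (2). ∎

### B.1 Proof of Lemma 1

We may assume $\mathcal E<\infty$. Fix $y$ with $\|y-x\|\le\rho$ and a unit vector $e$. Put $s=\rho/\sqrt\ell$ and $W=\rho e+s\xi$. Monotonicity gives $\langle F(y),W\rangle\le\langle F(y+W),W\rangle$. Since $\mathbb EW=\rho e$,

$$\rho\,\langle F(y)-m(x),e\rangle\le\mathbb E\langle F(y+W)-m(x),W\rangle .$$

Split $F(y+W)-m(x)$ into the linear term $H(y+W-x)$, the Taylor remainder of $m$, and the error $(F-m)(y+W)$.

The linear term contributes
$$\rho\langle H(y-x+\rho e),e\rangle+s^2\operatorname{tr}H\le\rho^2\big(2\|H\|+\operatorname{tr}H/\ell\big).$$

The remainder contributes at most $\frac B2\mathbb E[(\rho+\|W\|)^2\|W\|]\le Cd^{3/2}B\rho^3$.

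For the error, write $y+W=x+s(\xi+a)$, where $a=(y-x+\rho e)/s$ has norm at most $2\sqrt\ell$. A Gaussian shift and the Cauchy–Schwarz inequality bound its contribution by

$$
\begin{aligned}
&\mathbb E\Big[\|(F-m)(x+s\xi)\|\,\|x-y+s\xi\|\,e^{\langle a,\xi\rangle-\|a\|^2/2}\Big]\\
&\qquad\le\mathcal E\,e^{\|a\|^2/2}\big(\|x-y+2sa\|^2+s^2d\big)^{1/2}\le\mathcal E\,e^{2\ell}\rho\sqrt{9+d}.
\end{aligned}
$$

Divide by $\rho$ and take the supremum over $e$. ∎

## C Analysis of Algorithm 1

Start the predictor of stage $k$ at the exact point $z_{n_{k-1}}$. Let $\pi_k$ be the probability that it ends at distance more than $\sqrt\varepsilon$ from $z_{n_k}$.

### C.1 The Predictor Stage

Let $H_n=\nabla m(r_n,z_n)$, and let $G_n$ be the event $\operatorname{tr}H_n\le4\mathcal I'(r_n)$. Put

$$S_k=\sum_{n=n_{k-1}}^{n_k-1}\Delta_n\|H_n\|\mathbf 1_{G_n}.$$

**Lemma 3.** *In the setting of Theorem 2, $\pi_k\le2\varepsilon^{0.3}+\mathbb P(S_k>\Lambda/40)$.*

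*Proof.* Sums over $n$ run through stage $k$. Since $\mathcal I\ge1$, $K\le P^3$ and $h\le\varepsilon$, (3) gives

$$\sum_n\Delta_n\mathcal I'(r_n)\le2\mathcal I/K. \tag{4}$$

We work on the event $\Omega=\{\|z(0)\|\le3\sqrt d\}$, which has probability at least $1-\varepsilon$. Let $e_n=\|\hat z_n-z_n\|$. By Lemma 2(a),

$$e_{n+1}\le e_n+\Delta_n\|\hat m(r_n,\hat z_n)-m(r_n,z_n)\|+\Pi\varepsilon\Delta_n .$$

Suppose $e_n\le\sqrt\varepsilon$. Let $\rho$ be the smallest number of the form $2^j\varepsilon$, with integer $j\ge0$, that is at least $e_n$. Then $\rho\le2e_n+\varepsilon$. Moreover, $\rho$ belongs to a fixed set of at most $\Lambda$ radii, all at most $2\sqrt\varepsilon$.

Apply Lemma 1 with $x=z_n$ and $\ell=\Lambda/50$, and write $\mathcal E_{n,\rho}$ for its averaged error. This gives

$$e_{n+1}\le(1+\Delta_n\gamma_n)e_n+\Delta_nb_n, \tag{5}$$

where

$$\gamma_n=\Big(4\|H_n\|+\frac{100\operatorname{tr}H_n}{\Lambda}\Big)\mathbf 1_{G_n},\qquad b_n=\Pi\Big(\varepsilon+\mathbf 1_{G_n^c}+\varepsilon^{-0.04}\sum_\rho\mathcal E_{n,\rho}\Big).$$

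Here we used $\operatorname{tr}H_n\le\Pi$ and $B\rho^2\le\Pi\varepsilon$.

Lemma 2(d) and Assumption 2 give $\mathbb E[\mathbf 1_\Omega\mathcal E_{n,\rho}^2]\le2\varepsilon^2$ for each radius. Lemma 2(b) gives $\mathbb P(G_n^c)\le\varepsilon$. Therefore
$$\mathbb E\Big[\mathbf 1_\Omega\sum_n\Delta_nb_n\Big]\le\Pi\varepsilon^{0.96}\le\varepsilon^{0.95}.$$
By Markov's inequality, except with probability $2\varepsilon^{0.3}$, the event $\Omega$ holds and $\sum_n\Delta_nb_n\le\varepsilon^{0.65}$.

If also $S_k\le\Lambda/40$, then (4) and $K\ge C\mathcal I/\Lambda^2$ give
$$\sum_n\Delta_n\gamma_n\le\frac{\Lambda}{10}+\frac{800\,\mathcal I}{K\Lambda}\le0.15\Lambda .$$
Induction with (5) now shows that $e_n\le\varepsilon^{-0.15}\varepsilon^{0.65}=\sqrt\varepsilon$ throughout the stage. ∎

### C.2 The Corrector Stage

**Lemma 4.** *Suppose that each corrector $\mathsf Q$, applied at level $r$, satisfies $\mathrm{TV}(\nu\mathsf Q,p_r)\le\Gamma W_2(\nu,p_r)+b$ for all laws $\nu$. Then the total variation error after any stage is at most $\sum_k\pi_k+K(\Gamma\sqrt\varepsilon+b)$. For Algorithm 1, this is at most $\sum_k\pi_k+2K\sqrt d\,\varepsilon^{1/3}$.*

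*Proof.* Start stage $k$ from the exact marginal. On the bad event, which has probability $\pi_k$, replace the predictor's endpoint by the exact endpoint. The resulting law is within $W_2$ distance $\sqrt\varepsilon$ of $p_r$. So this stage has error at most $\pi_k+\Gamma\sqrt\varepsilon+b$. The errors add by the triangle and data processing inequalities.

For Gaussian noise of standard deviation $\eta$, we may take $\Gamma=1/\eta$. By data processing and Pinsker's inequality, we may take
$$b=\mathrm{TV}\big(\mathcal N(0,(1+\eta^2)I_d),\mathcal N(0,I_d)\big)\le\sqrt d\,\eta^2.$$
Now put $\eta=\varepsilon^{1/6}$. ∎

### C.3 Proofs of the Upper Bounds

*Proof of Theorem 1.* Work in the original coordinates. A stage has length at most $1/K+h$, so its Euler steps amplify errors by at most $e^{L/K+Lh}\le e\,\varepsilon^{-0.1}$. By Assumption 2 and Lemma 2(a), one Euler step from the exact trajectory has expected error at most $h\varepsilon+\Pi h^2$.

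The expected error at the end of a stage, measured in $z$, is therefore at most $\Pi\varepsilon^{0.9}$. Hence $\pi_k\le\Pi\varepsilon^{0.4}$, and Lemma 4 finishes the proof. ∎

*Proof of Theorem 2.* Lemmas 3 and 4 bound the error by $\varepsilon^{1/4}+\sum_k\mathbb P(S_k>\Lambda/40)$.

If $K\ge C\mathcal I/\Lambda$, then $\|H_n\|\le\operatorname{tr}H_n$ and (4) give $S_k\le8\mathcal I/K\le\Lambda/40$.

If $q^*$ is log-concave, the posterior is $r^2$-strongly log-concave, so $A\preceq r^{-2}I_d$ (Brascamp and Lieb, 1976). Thus $\|H_n\|\le\min\{r_nR^2,1/r_n\}$, and $S_k\le2+\log(R/\delta)\le\Lambda/40$.

In general, put $A_n=A(r_n,z_n)$ and note that $r/(s_0+r^2)=\mathcal I'(r)/(2d)$. The Cauchy–Schwarz inequality and (4) give

$$\sum_k\mathbb ES_k^2\le\frac{\mathcal I}{dK}\sum_{n=0}^{N-1}\Delta_nr_n(s_0+r_n^2)\,\mathbb E\operatorname{tr}A_n^2\le\frac{\mathcal I\,(d+\mathcal I)}{dK}.$$

For the last step, Lemma 2(a) shows that the Riemann sum is within $\Pi h$ of the integral in Lemma 2(c). Markov's inequality completes the proof. ∎

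## D Proofs of the Lower Bounds

### D.1 Reduction to Two Targets

Let $d'=d-1$ and write $z=(z',z_d)$. In both theorems, $q^\pm$ is the law of $(V,\pm R/2)$ for a random vector with $\|V\|\le R/2$. These targets satisfy Assumption 1. Their exact denoisers are $m^\pm=(m_V(r,z'),\pm R/2)$, where $m_V$ is the denoiser of $V$.

Put $\zeta=z_d\mp rR/2$. Under $p_r^\pm$, this is a standard Gaussian independent of $z'$. An Euler step with $m^\pm$ preserves $\zeta$, and acts on $z'$ in the same way for both signs.

**Lemma 5.** *Take a scheme consistent for $q^\pm$, and a stage from $r_\circ$ to $r_*$ with $r_*^2R^2\ge200\Lambda$. Set $\hat m^\pm=m^\pm$ for $r\le r_\circ$, and*

$$\hat m^\pm(r,z)=\big(m_V(r,z'),\ \operatorname{clip}_{[-R/2,R/2]}(2z_d/r)\big)\qquad\text{for }r\ge r_*. \tag{6}$$

*Suppose that $\hat m^\pm$ are defined at the grid points in $(r_\circ,r_*)$ so that:*

(i) *$\|\hat m^\pm-m^\pm\|_{L^2(p_r^\pm)}\le\delta\varepsilon$ at each of these points;*

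(ii) *when the two predictors start the stage from the same $(z',\zeta)$, drawn from its exact law, they end at the same $z$ with probability at least $0.99$.*

*Then both fields satisfy Assumption 2, and the scheme fails for one of the two signs.*

*Proof.* For $r\ge r_*$, the mean squared error of (6) is at most
$$R^2\,\mathbb P(\zeta>rR/4)\le R^2e^{-r^2R^2/32}\le\delta^2\varepsilon^2.$$
Together with (i), this gives Assumption 2.

By consistency and (ii), the two laws at the end of the predictor are within total variation distance $0.03$. All later operations use the same field (6). So the output laws also satisfy $\mathrm{TV}(\hat q^+,\hat q^-)\le0.03$, and
$$\hat q^+(x_d\le0)+\hat q^-(x_d\ge0)\ge0.97 .$$
One of these two terms is at least $0.48$. The corresponding half-space is at distance $R/2$ from the support of $q^\pm$, and has $q^\pm_{1-\delta}$-measure at most $0.01$. ∎

**Common Form of the Constructions.** We choose consecutive blocks of steps in the stage, not including its first step, and call them phases $0,\dots,J+1$. The other steps of the stage use $m^\pm$. In phase $j$, with $w$ a rescaling of $z'$, the update is

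$$w\leftarrow w+\theta_n\nabla_w\phi_j,\qquad\zeta\leftarrow\zeta+\theta_n'\,\partial_\zeta\phi_j. \tag{7}$$

The potentials $\phi_j$ are random. Only $\phi_{J+1}$ depends on $\zeta$ or on the sign. It involves the constant
$$\beta=\frac{r_*R/2}{\sum_{n\in\text{phase }J+1}\theta_n'},$$
which is at most $P$ in both constructions. We will verify two properties.

**(A)** For every $w$ and $j$, $\mathbb E\|\nabla\phi_j(w,\zeta)\|^2\le\Pi\varepsilon^4$. The expectation is over the potentials and $\zeta\sim\mathcal N(0,1)$.

**(B)** For every initial $w$ and $|\zeta|\le1/\varepsilon$, the following holds with probability at least $1-\varepsilon$ over the potentials: the final $w$ is the same for both signs, and $\zeta$ changes by exactly $\mp r_*R/2$.

In the event of (B), the two predictors end at the same point. Note also that $\mathbb P(|\zeta|>1/\varepsilon)\le\varepsilon^{20}$, and that we will have $J+2\le5\Lambda$.

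Now let $\nu$ be any fixed measure on $\mathbb R^{d'}$ of mass at most $\Pi$. By Fubini's theorem and Markov's inequality, some realization of the potentials satisfies both (ii) and

$$\sum_{j,\pm}\int\mathbb E_\zeta\|\nabla\phi_j\|^2\,\mathrm d\nu\le\Pi\varepsilon^4. \tag{8}$$

We will deduce (i) from (8).

### D.2 Proof of Theorem 3

**The potentials.** Take $V=0$ and $w=z'$. Let $\alpha=10^{-3}$. Let $\psi$ be the odd, $1$-periodic function that equals $y$ on $[0,\frac12-\alpha]$ and decreases linearly to $0$ on $[\frac12-\alpha,\frac12]$. Its primitive $\Psi(y)=\int_0^y\psi$ is periodic, takes values in $[0,\frac18]$, and has mean at least $(\frac12-\alpha)^3/3>0.0414$.

Fix a smooth function $\chi$ with $0\le\chi'\le1$, such that $\chi'=1$ on $(-\infty,0.039]$ and $\chi'=0$ on $[0.040,\infty)$.

Let $\rho_j=3^j\varepsilon^2$, and let $J$ be the first index with $\rho_J\ge1/\varepsilon$. Draw $U$ uniformly from $[0,\rho_J]^{d'}$, and put

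$$T_j(w)=\frac1{d'}\sum_{i=1}^{d'}\Psi\Big(\frac{w_i-U_i}{\rho_j}\Big).$$

The potentials are

$$\phi_0=-\rho_0^2d'\,T_0,\qquad\phi_j=-\rho_j^2d'\,\chi(T_j)\quad(1\le j\le J),\qquad\phi_{J+1}=-\rho_J^2d'\,\chi\Big(T_J\pm\frac{\beta\zeta}{\rho_J^2d'}\Big).$$

We have $\|\nabla T_j\|^2\le1/(\rho_j^2d')$, the gradient $\nabla T_j$ is $C/(\rho_j^2d')$-Lipschitz, and $\beta\le\rho_J$. So every $\nabla\phi_j$ is $C_1$-Lipschitz for an absolute constant $C_1\ge1$.

**The field and the phases.** Let $\lambda=\min\{L,1/h\}/(32C_1)$. All phases will lie in $t\in[\frac12,\frac34]$, where $4h\le\Delta_n\le16h$. In phase $j$, set
$$\hat m^\pm=\pm\tfrac R2e_d+\lambda\nabla\phi_j.$$
This gives (7) with $\theta_n=\theta_n'=\lambda\Delta_n\le1$.

During the phases, $\hat v$ has Lipschitz constant at most $16\lambda C_1+4\le L$. At all other times the constant is at most $5/\delta$, since (6) is used only for $t\ge\frac12$. The field is always a gradient.

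Some stage meets $[\frac12,\frac34]$ in an interval of length at least $1/(4K)$. This stage has $r_*\ge1$, so $r_*^2R^2\ge200\Lambda$. Its usable steps satisfy $\sum_n\theta_n\ge\lambda/K-1\ge40\Lambda$ when $c$ is small. We can therefore form $J+2\le5\Lambda$ phases, each with $\sum_n\theta_n\in[7,8]$.

**Property (A).** For $j=0$, we have $\|\nabla\phi_0\|^2\le d\varepsilon^4$. For $j\ge1$, the gradient has norm at most $\Pi/\varepsilon$. It vanishes unless $T_{\min(j,J)}\le0.041$ or $|\zeta|>1/\varepsilon$. For fixed $w$, the summands of $T_j$ are independent with mean above $0.0414$. By Hoeffding's inequality and (2), $\mathbb P(T_j\le0.041)\le\varepsilon^{20}$. This proves (A).

Under $p_r^\pm$, the law of $w$ is always $\mathcal N(0,I_{d'})$. With this choice of $\nu$, (8) implies (i).

**Property (B).** First consider the dynamics with $\chi'$ replaced by $1$. For a fixed starting point, the coordinates then evolve independently. In phase $j\le J$, the variable $y=(w_i-U_i)/\rho_j$ is updated by $y\leftarrow y-\theta_n\psi(y)$. It moves toward its nearest integer without crossing it, so $T_j$ does not increase. If its distance to that integer is at most $\frac12-\alpha$, the phase multiplies this distance by at most $e^{-7}<\alpha$.

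Call coordinate $i$ *good* if this last condition holds at the start of phase $0$, which has probability $1-2\alpha$. Let $k_0$ be the nearest integer at that time. It is uniform modulo $3^J$ and independent of goodness. Let $k_j$ be the nearest integer to $k_{j-1}/3$. Then $k_j$ is uniform modulo $3^{J-j}$.

By induction, a good coordinate ends phase $j$ within $\alpha\rho_j$ of $U_i+\rho_jk_j$. So, for $1\le j\le J$, it starts phase $j$ with $y$ within $\alpha$ of $k_{j-1}/3$. At that time,

$$\mathbb ET_j\le\frac23\cdot\frac{(1/3+\alpha)^2}{2}+\frac13\cdot\frac{\alpha^2}{2}+\frac{2\alpha}{8}<0.0376 .$$

By Hoeffding's inequality, with probability at least $1-\varepsilon$, we have $T_j\le0.038$ at the start of each of these phases, and hence throughout it. On this event $\chi'=1$ at every step, so the true dynamics agree with the modified ones.

In the last phase, the argument of $\chi$ starts below $0.038+P\varepsilon\le0.039$, and neither of its two terms increases. So $\chi'=1$ throughout. The update of $w$ is then independent of the sign, and $\partial_\zeta\phi_{J+1}=\mp\beta$. This proves (B), and Lemma 5 gives the theorem. ∎

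### D.3 Proof of Theorem 4

**The targets.** Let $b=R/(8\sqrt d)$ and $V_0\sim\mathcal N(0,b^2I_{d'})$. Let $V$ be $V_0$ conditioned on the event $E=\{\|V_0\|\le R/2\}$. Then $q^\pm$ are log-concave, and $\mathbb P(E^c)\le2^{d/2}e^{-4d}$.

The denoiser of $V_0$ is $\kappa(r)z'$, where

$$\kappa(r)=\frac{rb^2}{1+r^2b^2},\qquad\frac{\mathcal I'(r)}{128d}\le\kappa(r)\le\frac{\mathcal I'(r)}{2d}. \tag{9}$$

To compare it with $m_V$, let $\vartheta=\mathbb P(E\mid z')$ in the unconditioned model. Then $m_V-\kappa z'=\operatorname{Cov}(V_0,\mathbf 1_E\mid z')/\vartheta$. This covariance has squared norm at most $b^2\vartheta(1-\vartheta)$. Hence

$$\mathbb E_{p_r^\pm}\|m_V-\kappa z'\|^2\le b^2\,\frac{\mathbb P(E^c)}{\mathbb P(E)}\le\varepsilon^4. \tag{10}$$

**The potentials.** Let $\rho_j=2^j\varepsilon^2$, and let $J$ be the first index with $\rho_J\ge1/\varepsilon$. Take independent homogeneous Poisson processes $\mathcal C_0,\dots,\mathcal C_J$ in $\mathbb R^{d'}$. Choose their intensities so that a ball of radius $\rho_j$ contains one point of $\mathcal C_j$ on average. Put

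$$\mu=\frac{20\Lambda}{d'},\qquad u_j=\mu\rho_j^2,\qquad D_j(w)=\operatorname{dist}(w,\mathcal C_j),\qquad f_j(w)=\frac{\rho_j^2-D_j(w)^2}{2}.$$

For fixed $w$, the variable $(D_j/\rho_j)^{d'}$ is standard exponential. Thus $\mathbb ED_j^4\le\rho_j^4$, and

$$\mathbb P(f_j>u_j)\le(1-2\mu)^{d'/2}\le\varepsilon^{20},\qquad\mathbb P(f_j<-u_j)=e^{-(1+2\mu)^{d'/2}}\le\varepsilon^{20}. \tag{11}$$

The potentials are

$$\phi_0=f_0,\qquad\phi_j=\tfrac12\big(f_{j-1}+f_j-u_{j-1}-u_j\big)_+\quad(1\le j\le J),\qquad\phi_{J+1}=\big(f_J\mp\beta\zeta-2u_J\big)_+ .$$

For $j\ge1$, we call $\phi_j$ *active* where it is positive, and set $\nabla\phi_j=0$ elsewhere. We take $\nabla f_j(w)$ to be the vector from $w$ to a nearest point of $\mathcal C_j$, with ties broken lexicographically.

Each $f_j+\frac12\|w\|^2$ is a maximum of affine functions. Hence each $\phi_j+\frac12\|w\|^2$ is convex in $(w,\zeta)$, and our conventions select a subgradient of it.

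**The field and the phases.** Write $\kappa_n=\kappa(r_n)$. Let $g_n=1$ at the first step of phase $0$, and let $g_{n+1}=(1+\Delta_n\kappa_n)g_n$. At step $n$, put $w=z'/g_n$. In phase $j$, let $\hat m^\pm$ be the selected subgradient, with respect to $z$, of the convex function

$$\pm\tfrac R2z_d+\kappa_ng_n^2\big(\tfrac12\|w\|^2+\phi_j(w,\zeta)\big).$$

The exact denoisers and (6) are also gradients of convex functions, so Assumption 4 holds at all times. Substituting into (1) gives (7) with

$$\theta_n=\frac{\Delta_n\kappa_n}{1+\Delta_n\kappa_n},\qquad\theta_n'=\Delta_n\kappa_ng_n^2\ge\theta_n .$$

By (3) and (9), we have $1\le g_n\le3P$ and $\Delta_n\mathcal I'(r_n)/(256d)\le\theta_n\le1/d$.

Some stage increases $\mathcal I(r)$ by at least $\mathcal I/K\ge\Lambda^2/c$. It satisfies $r_*^2R^2\ge\mathcal I(r_*)\ge200\Lambda$. By (3), its usable steps have $\sum_n\theta_n\ge(\Lambda^2/c-3)/(256d)$.

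Put $\tau=300\mu$, which lies in $[1/d,\,0.05]$ by (2). For small $c$, we can form $J+2\le5\Lambda$ phases, each with $\sum_n\theta_n\in[\tau,2\tau]$.

**Property (A).** For $j=0$, we have $\mathbb E\|\nabla\phi_0\|^2=\mathbb ED_0^2\le\varepsilon^4$. For $j\ge1$, the potential is active with probability at most $2\varepsilon^{20}$. This follows from (11), together with the fact that $\beta|\zeta|\le u_J$ whenever $|\zeta|\le1/\varepsilon$. Also $\mathbb E\|\nabla\phi_j\|^4\le C\varepsilon^{-4}$. The Cauchy–Schwarz inequality proves (A).

Under $p_{r_n}^\pm$, the law of $w$ is at most twice $\mathcal N(0,\sigma^2I_{d'})$ for some $\sigma\in[1/(3P),P]$. If $\sigma\le\sigma'\le e^{1/d}\sigma$, then $\mathcal N(0,\sigma^2I_{d'})\le e\,\mathcal N(0,\sigma'^2I_{d'})$ as measures. So a single measure $\nu$ of mass $O(d\log P)$ dominates all these laws. With this $\nu$, (8) and (10) give
$$\|\hat m^\pm-m^\pm\|_{L^2(p_{r_n}^\pm)}\le\Pi\varepsilon^2\le\delta\varepsilon,$$
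which is (i).

**Property (B).** For $j\le J$, the position at the start of phase $j$ is independent of $\mathcal C_j$. By (11), with probability at least $1-\varepsilon$, every such phase starts with

$$f_j\ge-u_j,\qquad\text{and hence}\qquad D_j\le(1+\mu)\rho_j .$$

On this event, we prove by induction that phase $j$ ends with

$$D_j\le(1-20\mu)\rho_j,\qquad\text{and hence}\qquad f_j\ge10u_j. \tag{12}$$

In phase $0$, each step multiplies $D_0$ by at most $1-\theta_n$. The phase ends with $D_0\le e^{-\tau}(1+\mu)\rho_0$, which gives (12).

Now let $1\le j\le J$. Since $u_j=4u_{j-1}$, the phase starts with
$$f_{j-1}+f_j\ge6u_{j-1}>u_{j-1}+u_j,$$
so $\phi_j$ is active. Put $F=(f_{j-1}+f_j)/2$. Convexity of $F+\frac12\|w\|^2$ gives
$$F(w+\theta\nabla F)\ge F(w)+\theta(1-\theta/2)\|\nabla F\|^2 .$$
So $\phi_j$ stays active throughout the phase.

While it is active, $D_{j-1}^2+D_j^2\le\frac54\rho_j^2$, and so $\|\nabla\phi_j\|\le\rho_j$. The point therefore moves by at most $2\tau\rho_j$ during the phase. Since $D_{j-1}\le\rho_j/2$ at the start, we have $D_{j-1}\le0.6\rho_j$ throughout.

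Each step moves $w$ a fraction $\theta_n$ of the way toward the midpoint of its nearest points in $\mathcal C_{j-1}$ and $\mathcal C_j$. By the triangle inequality,

$$D_j^{\rm new}\le\Big(1-\frac{\theta_n}2\Big)D_j+\frac{\theta_n}2\cdot0.6\rho_j .$$

At the end of the phase, therefore,

$$\frac{D_j}{\rho_j}\le0.6+e^{-\tau/2}(0.4+\mu)\le1-\frac{\tau}{10}+\mu=1-29\mu .$$

This proves (12).

The last phase starts with $f_J\ge10u_J$ and $\beta|\zeta|\le u_J$, so $\phi_{J+1}$ is active. Neither $f_J$ nor $\mp\beta\zeta$ decreases under (7), so it stays active. The update of $w$ is then independent of the sign, and $\partial_\zeta\phi_{J+1}=\mp\beta$. This proves (B), and Lemma 5 gives the theorem. ∎

### D.4 Proof of Corollary 5

The upper bounds in parts 1 and 2 follow from Theorems 1 and 2. For the lower bounds, the targets $q^\pm$ with their exact fields belong to the class. A scheme that is accurate after every stage is therefore consistent for them, and Theorems 3 and 4 apply.

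For part 3, use Lemma 3 with $K=1$, together with the log-concave bound on $S_1$ from the proof of Theorem 2. For the negative statement, every one-stage scheme is consistent, so Theorem 4 applies with the identity corrector. ∎
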